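# Optimal high-probability regret in the multi-armed bandit problem: an exact constant and a critical number of arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit policy that may fail with probability $\beta$ can keep its pseudo-regret bounded forever by a quantity of order $\log(1/\beta)$. Audibert, Munos and Szepesvári proved this for their variance-based policy $\beta$-UCB. We look for the best coefficient of $\log(1/\beta)$ when the instance is fixed and $\beta\to0$. We treat two models: rewards in $[0,1]$ with means below 1, and Gaussian rewards with known variances.

We identify a coefficient $\Gamma$ that is attained by a Kullback–Leibler version of $\beta$-UCB, and we prove that no policy can beat it on one instance without losing on another. Whether $\Gamma$ is optimal on every instance separately, in the sense of Lai and Robbins, depends on the number $K$ of arms. In the Gaussian model this holds if and only if $K\le 83$. In the bounded model it holds if and only if $K=2$. Beyond these thresholds, no policy is optimal on all instances. Finally, for bounded rewards and $K\le83$, the original $\beta$-UCB is optimal up to a factor that tends to 1 as the gaps become small relative to the variances.

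## 1 Introduction and notations

There are $K\ge2$ arms. The successive rewards $X_{k,1},X_{k,2},\dots$ of arm $k$ have law $\nu_k$, mean $\mu_k$ and variance $\sigma_k^2$, and all rewards are independent. We consider two models.

- In the *bounded model*, $\nu_k$ is any law on $[0,1]$ with $\mu_k<1$.
- In the *Gaussian model*, $\nu_k=\mathcal N(\mu_k,\sigma_k^2)$, where the $\sigma_k>0$ are fixed and known and the means are arbitrary.

An *instance* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of the model with a single best arm. We write $\mu^*=\max_k\mu_k$, $\Delta_k=\mu^*-\mu_k$ and $S=\{k:\Delta_k>0\}$. Policies may be randomized. If $T_k(n)$ counts the plays of arm $k$ up to time $n$, the pseudo-regret, which we simply call the *regret*, is

$$R_n\triangleq\sum_{k\in S}\Delta_kT_k(n).$$

Let $L\triangleq\log(1/\beta)$. All limits are taken as $\beta\to0$ with the instance fixed. The horizon is either $n=\infty$ or any finite $n=n(\beta)$ with $n/L\to\infty$. Our results hold for each such choice, and in particular for $\beta=1/n$.

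For a family $\pi=(\pi_\beta)$ of policies, define

$$q_\beta(\nu)\triangleq\inf\{r:\mathbb P_\nu(R_n>r)\le\beta\},\qquad C_\pi(\nu)\triangleq\limsup_{\beta\to0}\frac{q_\beta(\nu)}{L}.$$

Thus $q_\beta$ is the best regret bound that $\pi_\beta$ satisfies with probability $1-\beta$. The family is *consistent* if $q_\beta(\nu)=o(n)$ on every instance. For $n=\infty$, this means that $q_\beta(\nu)$ is finite for small $\beta$. Let

$$C^*(\nu)\triangleq\inf\{C_\pi(\nu):\pi\text{ consistent}\}.$$

A family is *uniformly optimal* if $C_\pi=C^*$ on all instances.

For the expected regret, the corresponding coefficient is known, and in both models one policy attains it everywhere [13, 4, 10, 5]. For the high-probability criterion in the bounded model, Audibert, Munos and Szepesvári [1] obtained

$$C_{\beta\text{-UCB}}(\nu)\le\sum_{k\in S}\Big(\frac{8\sigma_k^2}{\Delta_k}+16\Big).\tag{1}$$

Other bounds of this type appear in [2, 3]. Work on regret tails [16, 8, 15] explains why very large regret is hard to avoid. The exponents of Fan and Glynn [8] concern regret above $\log^{1+\gamma}n$, and they leave the logarithmic scale aside. To our knowledge, the best coefficient for the total regret of $K$ arms has not been determined, nor has it been decided whether a uniformly optimal family exists.

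## 2 The β-KL-UCB policy

### 2.1 The algorithm

For arm $k$ and a level $m$, define

$$f_\lambda(x)\triangleq\begin{cases}1+\lambda(m-x),\quad 0\le\lambda\le\frac1{1-m}&\text{(bounded model, }0\le m<1),\\[2pt] \exp\big(\lambda(m-x)-\lambda^2\sigma_k^2/2\big),\quad\lambda\ge0&\text{(Gaussian model, }m\in\mathbb R).\end{cases}$$

Under a law of the model with mean $\mu$, we have $\mathbb Ef_\lambda\le e^{\lambda(m-\mu)}$. Put

$$d_k(Q,m)\triangleq\sup_\lambda\mathbb E_Q\log f_\lambda .$$

If $Q$ belongs to the model and has mean below $m$, the supremum is attained, positive and finite, and

$$d_k(Q,m)=\inf\{\mathrm{KL}(Q,P):P\text{ in the model, with mean}>m\}.\tag{2}$$

For Gaussian laws this is a direct computation. In the bounded model it is the duality formula of Honda and Takemura [10]; see also [9].

Let $\hat\nu_{k,s}$ be the empirical law of the first $s$ rewards of arm $k$. Set $\ell_s\triangleq L+3\log(s+1)+2$ and

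$$B_{k,s}\triangleq\sup\{m:s\,d_k(\hat\nu_{k,s},m)\le\ell_s\},\qquad B_{k,0}\triangleq+\infty .$$

> **β-KL-UCB policy:** In round $t$, choose an arm whose index $B_{k,T_k(t-1)}$ is largest.

This is the index of [5] with the time-independent confidence levels of [1]. In the Gaussian model it is the empirical mean plus $\sigma_k\sqrt{2\ell_s/s}$.

### 2.2 Properties of the β-KL-UCB policy

From now on $m=\mu^*$, and we write $d_k(Q)=d_k(Q,\mu^*)$. Given laws $(Q_k)_{k\in S}$ of the model with means below $\mu^*$, let

$$x_k\triangleq\frac{\Delta_k}{d_k(Q_k)},\qquad c_k\triangleq\frac{\mathrm{KL}(Q_k,\nu_k)}{d_k(Q_k)}.$$

Informally, an arm whose rewards resemble $Q_k$ is played $L/d_k(Q_k)$ times. This costs a regret $x_kL$, and it happens with probability about $\beta^{c_k}$. The arms therefore share one budget of improbability, which suggests the definition

$$\Gamma(\nu)\triangleq\sup\Big\{\sum_{k\in S}x_k:\ \sum_{k\in S}c_k<1\Big\}.\tag{3}$$

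In the Gaussian model, write the mean of $Q_k$ as $\mu^*-\Delta_k/(1+u_k)$. Then $c_k=u_k^2$, and $\Gamma$ equals

$$\Gamma_{\rm var}(\nu)\triangleq\max_{\sum_{k\in S} u_k^2\le1}\ \sum_{k\in S}\frac{2\sigma_k^2}{\Delta_k}(1+u_k)^2.\tag{4}$$

The choice $u=0$ gives the Lai–Robbins coefficient. The leading term of (1) corresponds to taking every $u_k=1$. For $K-1$ identical suboptimal arms, $\Gamma_{\rm var}=(2\sigma^2/\Delta)(1+\sqrt{K-1})^2$.

We also need a dual description of $\Gamma$. A *certificate* consists of numbers $\theta>0$, $\gamma_k>0$ and $\lambda_k$ such that

$$\mathbb E_{\nu_k}f_{\lambda_k}^{-\gamma_k}\le e^{-\theta\Delta_k}\qquad(k\in S).$$

Its *value* is $(1+\sum_k\gamma_k)/\theta$.

For $\gamma>0$, let $\lambda_k(\gamma)$ minimize $\mathbb E_{\nu_k}f_\lambda^{-\gamma}$, and write the minimum as $e^{-\Lambda_k(\gamma)}$. Let $Q_{k,\gamma}$ have density $e^{\Lambda_k(\gamma)}f_{\lambda_k(\gamma)}^{-\gamma}$ with respect to $\nu_k$. A *balanced tilt* is a choice of $\theta>0$ and of laws $Q_k=Q_{k,\gamma_k}$ such that

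$$\Lambda_k(\gamma_k)=\theta\Delta_k\quad(k\in S),\qquad\sum_{k\in S}c_k=1.$$

**Lemma 1** *In both models, the following statements hold.*

*(a) The minimizer $\lambda_k(\gamma)$ exists and is unique. The law $Q=Q_{k,\gamma}$ belongs to the model and has mean below $\mu^*$. With $f=f_{\lambda_k(\gamma)}$, we have $d_k(Q)=\mathbb E_Q\log f$ and $\mathbb E_Q[1/f]\le1$.*

*(b) $\Gamma(\nu)$ is finite and equals the infimum of the values of all certificates.*

*(c) A balanced tilt exists if some suboptimal arm gives positive probability to $[\mu^*,\infty)$. In particular, it always exists in the Gaussian model. Every balanced tilt satisfies*

$$\theta x_k=\gamma_k+c_k,\qquad\Gamma(\nu)=\sum_kx_k=\frac{1+\sum_k\gamma_k}{\theta}.\tag{5}$$

**Proof.** See Section A.1.

**Theorem 1** *In both models and for every $K$, the β-KL-UCB policy satisfies $C_\pi(\nu)\le\Gamma(\nu)$ on every instance.*

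**Proof.** See Section A.2.

The idea of using the independence of the arms, instead of a union bound over them, is also found in the analysis of lil'UCB [11]. The next theorem shows that the resulting bound is exact for this policy and is Pareto optimal among all policies.

**Theorem 2** *In either model and for any $K$, let $\pi$ be a family with $C_\pi\le\Gamma$ on every instance. Then, on every instance,*

$$\frac{q_\beta(\nu)}L\to\Gamma(\nu),\qquad\text{and}\qquad\frac{T_k(n)}L\to\frac1{d_k(\nu_k)}\ \text{ in probability for each }k\in S.$$

**Proof.** See Section A.4.

A policy that meets the bound $\Gamma$ everywhere must therefore also play each suboptimal arm, on a typical run, the number of times prescribed by Lai and Robbins.

## 3 Bounds for arbitrary policies

### 3.1 Optimality on a given instance

Theorem 2 leaves open whether a consistent policy can beat $\Gamma$ on one instance at the expense of others. The following criterion decides this. For $J\subset S$, write $x_J=\sum_{j\in J}x_j$ and $c_J=\sum_{j\in J}c_j$.

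**Theorem 3** *In either model, let $\nu$ have a balanced tilt $(Q_k)$, and define*

$$\varphi_k(\alpha)\triangleq-\log\mathbb E_{Q_k}\Big[\Big(\frac{d\nu_k}{dQ_k}\Big)^{\alpha}\Big].$$

*Consider the condition*

$$\varphi_k(\alpha)\le(1-\alpha+\alpha c_J)\frac{\Delta_k}{x_J}\quad\text{for all }k\in S,\ \ \emptyset\ne J\subset S\setminus\{k\},\ \ \alpha\in[0,1].\tag{6}$$

*(i) If (6) holds, every consistent family satisfies $\liminf q_\beta(\nu)/L\ge\Gamma(\nu)$.*

*(ii) If (6) fails, there is a family $\pi$ such that $C_\pi$ is finite on every instance and $C_\pi(\nu)<\Gamma(\nu)$.*

**Proof.** See Section A.5 for (i) and Section B for (ii).

The mechanism behind (ii) can be described informally. On the runs that determine $\Gamma$, arm $k$ has been lucky before being discarded. The improved policy then plays this discarded arm again.

If the luck persists, the run has probability below $\beta$ and does not affect the quantile. If the luck ends, the old and new rewards of arm $k$ disagree, which is improbable under *every* instance. This improbability can replace part of the evidence needed against all the arms of $J$ at once. Condition (6) says that the extra plays of $k$ cost at least as much as they save.

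### 3.2 The critical number of arms

**Theorem 4** *In the Gaussian model, whatever the known variances, a uniformly optimal family exists if and only if $K\le83$. In the bounded model, one exists if and only if $K=2$. Whenever one exists, β-KL-UCB is such a family and $C^*=\Gamma$.*

**Proof.** By Theorem 1, a uniformly optimal family has $C_\pi=C^*\le\Gamma$. Theorem 2 then forces $C^*=\Gamma$. Conversely, if $C^*=\Gamma$, then β-KL-UCB is uniformly optimal. It remains to decide when $C^*=\Gamma$ on all instances.

*Gaussian model.* Write $u_k=\gamma_k$. By the formulas (11) of Section A.1, a balanced tilt is characterized by

$$\frac{u_k}{1+u_k}=\frac{2\theta\sigma_k^2}{\Delta_k},\qquad\sum_{k\in S}u_k^2=1,$$

and it has $c_k=u_k^2$ and $\theta x_k=u_k(1+u_k)$. Every unit vector with positive coordinates arises from suitable gaps. Moreover,

$$\varphi_k(\alpha)=\alpha(1-\alpha)\mathrm{KL}(Q_k,\nu_k)=\alpha(1-\alpha)\frac{u_k^2\Delta_k}{x_k}.$$

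Let $v=\sqrt{c_J}$. Since $\inf_{0<\alpha<1}\{1/\alpha+v^2/(1-\alpha)\}=(1+v)^2$, condition (6) becomes

$$\frac{u_k}{1+u_k}\Big(\sum_{j\in J}u_j+v^2\Big)\le(1+v)^2.\tag{7}$$

Suppose that $K\le83$. Then $|J|\le81$, so $\sum_{j\in J}u_j\le9v$ by the Cauchy–Schwarz inequality. Hence (7) follows from $u_k(7v-1)\le(1+v)^2$. The latter holds because $u_k^2\le1-v^2$ and

$$(1+v)^4-(1-v^2)(7v-1)^2=2v(1+v)(5v-3)^2\ge0 .$$

Suppose that $K\ge84$. Take $u_k=4/5$, let $J$ consist of the other $K-2$ suboptimal arms, and give each of them $u_j=3/(5\sqrt{K-2})$. Then $v=3/5$, and the left side of (7) is

$$\frac49\Big(\frac35\sqrt{K-2}+\frac9{25}\Big)>\frac49\Big(\frac{27}5+\frac9{25}\Big)=\frac{64}{25}=(1+v)^2 .$$

Theorem 3 gives the conclusion in both cases.

*Bounded model.* For $K=2$, Lemma 3 of Section A.5 applies to every law allowed in (3), because there is no pair $(k,J)$ to check. Thus $C^*=\Gamma$.

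For $K\ge3$ and $0<\varepsilon<1/4$, let arm 1 always pay $1-\varepsilon$, let arm 2 be uniform on $\{1-4\varepsilon,1\}$, and let the other arms always pay 0. A balanced tilt exists by Lemma 1(c). For $j\ge3$,

$$\Lambda_j(\gamma)=\gamma\log(1/\varepsilon),\qquad c_j=0,\qquad x_j=\frac{1-\varepsilon}{\log(1/\varepsilon)}.$$

On arm 2, $f_\lambda$ takes the values $1+3\lambda\varepsilon$ and $1-\lambda\varepsilon$, where $\lambda\varepsilon$ ranges over $[0,1]$. Hence a single $\gamma_2$ gives $c_2=1$ for every $\varepsilon$, and $\varphi_2(1/2)$ is a positive constant that does not depend on $\varepsilon$. Since $\Delta_2/x_3=\varepsilon\log(1/\varepsilon)/(1-\varepsilon)\to0$, condition (6) fails for small $\varepsilon$. ∎

Many Gaussian instances with more than 83 arms still satisfy (7). For example, if all the ratios $\sigma_k^2/\Delta_k$ are equal, its left side is $v^2$. When (6) fails, we prove that $C^*(\nu)<\Gamma(\nu)$, but we do not compute $C^*(\nu)$.

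The closest analogues that we know concern fixed-budget identification. Degenne [7] shows that several such problems have no uniformly optimal algorithm. Wang, Ariu and Proutiere [17] show that uniform sampling of two Bernoulli arms cannot be uniformly improved. Lower bounds in which the auxiliary reward laws react to the learner, as they do in our Lemma 3, appear in [14, 12].

### 3.3 Use of the empirical variance

We return to the β-UCB policy of [1]. With $\overline X_{k,s}$ and $V_{k,s}$ denoting the empirical mean and variance, its index is

$$\Big(\overline X_{k,s}+\sqrt{\frac{2V_{k,s}l_s}s}+\frac{16\,l_s}{3s}\Big)\wedge1,\qquad l_s=\log\frac{4Ks(s+1)}\beta .$$

Formula (4) also makes sense for bounded rewards, whose variances are unknown to the policy.

**Theorem 5** *In the bounded model, for every $K$ and every instance,*

$$C_{\beta\text{-UCB}}(\nu)\le\Gamma_{\rm var}(\nu)+16(K-1).\tag{8}$$

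*If $K\le83$ and $\varepsilon_0\triangleq\max_{k\in S}\Delta_k/\sigma_k^2<1$, then*

$$(1-\varepsilon_0)\Gamma_{\rm var}(\nu)\le C^*(\nu)\le C_{\beta\text{-UCB}}(\nu)\le(1+8\varepsilon_0)\Gamma_{\rm var}(\nu).\tag{9}$$

**Proof.** See Section A.6.

So, for small gaps and at most 83 arms, two empirical moments per arm are enough to match every consistent policy, leading constant included.

## A Proofs of the results

### A.1 Proof of Lemma 1

The variational formula for the KL divergence gives, for every $\lambda$, every $\gamma>0$ and every $Q$ in the model,

$$\mathrm{KL}(Q,\nu_k)+\gamma\, d_k(Q)\ge-\log\mathbb E_{\nu_k}f_\lambda^{-\gamma}.\tag{10}$$

*Part (a).* In the Gaussian model, a direct computation gives

$$\lambda_k(\gamma)=\frac{\Delta_k}{\sigma_k^2(1+\gamma)},\qquad\Lambda_k(\gamma)=\frac{\gamma\Delta_k^2}{2\sigma_k^2(1+\gamma)},\qquad Q_{k,\gamma}=\mathcal N\Big(\mu^*-\frac{\Delta_k}{1+\gamma},\sigma_k^2\Big),\tag{11}$$

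and (a) follows.

In the bounded model, $\lambda\mapsto\mathbb E_{\nu_k}f_\lambda^{-\gamma}$ is lower semicontinuous on a compact interval and strictly convex where it is finite. Its derivative at 0 is $-\gamma\Delta_k<0$. It therefore has a unique minimizer $\lambda$, which is positive.

Differentiate at $\lambda$ in the direction of any admissible $\lambda'$, using monotone convergence of the difference quotients. This gives

$$\mathbb E_{Q}[f_{\lambda'}/f_\lambda]\le1,\qquad Q=Q_{k,\gamma}.$$

The choice $\lambda'=0$ yields $\mathbb E_Q[1/f_\lambda]\le1$. By Jensen's inequality, $\lambda$ maximizes $\mathbb E_Q\log f_{\lambda'}$. This function of $\lambda'$ is strictly concave and vanishes at 0, so $d_k(Q)>0$. By Jensen's inequality again, the mean of $Q$ is below $\mu^*$.

*Dependence on $\gamma$.* Write $h_k(\gamma)=d_k(Q_{k,\gamma})>0$. By (a),

$$\mathrm{KL}(Q_{k,\gamma},\nu_k)=\Lambda_k(\gamma)-\gamma h_k(\gamma).\tag{12}$$

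Together with (10), this gives $\Lambda_k(\gamma')\le\Lambda_k(\gamma)+(\gamma'-\gamma)h_k(\gamma)$. Hence $\Lambda_k$ is concave, continuous and strictly increasing, and $h_k$ is nonincreasing. Taking $Q=\nu_k$ in (10) shows that $\Lambda_k(0+)=0$.

The function $h_k$ is continuous. Only the bounded model needs an argument. Let $\gamma^{(i)}\to\gamma>0$, and pass to a subsequence along which $\lambda_k(\gamma^{(i)})$ converges. The corresponding functions $f^{(i)}$ are uniformly bounded above, and (a) gives $\mathbb E_{\nu_k}(f^{(i)})^{-\gamma^{(i)}-1}\le1$. So both $(f^{(i)})^{-\gamma^{(i)}}$ and its product with $\log f^{(i)}$ are uniformly integrable. The first fact and the continuity of $\Lambda_k$ identify the limit of $\lambda_k(\gamma^{(i)})$ as $\lambda_k(\gamma)$. The second then gives $h_k(\gamma^{(i)})\to h_k(\gamma)$.

*Parts (b) and (c).* For any certificate and any $(Q_k)$, inequality (10) gives $\theta x_k\le\gamma_k+c_k$. Thus $\sum x_k$ is at most the value of the certificate whenever $\sum c_k\le1$.

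For the converse, let $\bar\theta=\min_k\Lambda_k(\infty)/\Delta_k$. For $0<\theta<\bar\theta$, take $\gamma_k=\Lambda_k^{-1}(\theta\Delta_k)$ and $Q_k=Q_{k,\gamma_k}$. By (12), $\theta x_k=\gamma_k+c_k$. Writing $c(\theta)=\sum_kc_k$, we obtain a certificate of value

$$\sum_kx_k+\frac{1-c(\theta)}\theta .\tag{13}$$

The function $c$ is continuous, and $c(0+)=0$.

If $\Lambda_k$ is bounded, then $\gamma h_k(\gamma)\le2[\Lambda_k(\gamma)-\Lambda_k(\gamma/2)]\to0$ as $\gamma\to\infty$, so $c_k\to\infty$ by (12). Hence $c$ reaches 1 whenever $\bar\theta<\infty$.

If $c$ reaches 1, let $\theta$ increase to the first point where it does. Otherwise, let $\theta\to\infty$. In both cases $c(\theta)<1$ along the way and the last term of (13) tends to 0. This proves (b).

Finally, $f_\lambda\le1$ on $[\mu^*,\infty)$, so $\Lambda_k\le-\log\nu_k([\mu^*,\infty))$. This gives the existence statement in (c). For any balanced tilt, (13) shows that $\sum x_k$ is the value of a certificate. It is also at most the value of every certificate, so it equals $\Gamma(\nu)$. ∎

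### A.2 Proof of Theorem 1

For the optimal arm $k^*$, every $s\ge1$ and every $y>0$,

$$\mathbb P\big(s\,d_{k^*}(\hat\nu_{k^*,s},\mu^*)\ge y\big)\le e(2s+1)e^{-y}.$$

In the bounded model this is Proposition 13 of [9], which applies since $0<\mu^*<1$. In the Gaussian model it follows from the usual tail bound. Summing over $s$ with $y=\ell_s$, we find that $B_{k^*,s}\ge\mu^*$ for all $s$ on an event $\mathcal E$ of probability at least $1-\beta/2$.

Fix a certificate and a number $x$ larger than its value. Let

$$Z_k(s)\triangleq\sum_{i\le s}\log f_{\lambda_k}(X_{k,i}).$$

The map $m\mapsto d_k(\hat\nu_{k,s},m)$ is nondecreasing and lower semicontinuous. Therefore $B_{k,s}\ge\mu^*$ implies $Z_k(s)\le\ell_s$.

Suppose that $\mathcal E$ holds and $R_\infty>xL$. At the first time $t$ when the regret exceeds $xL$, put $s_k=(T_k(t)-1)_+$. Then

$$s_k=O(L),\qquad\sum_{k\in S}\Delta_ks_k\ge xL-O(1),\qquad Z_k(s_k)\le\ell_{s_k}\quad(k\in S).$$

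For a fixed vector $(s_k)$, Markov's inequality and independence bound the probability of the last group of inequalities by $\exp(\sum\gamma_k\ell_{s_k}-\theta\sum\Delta_ks_k)$. There are $O(L^{K-1})$ such vectors. Hence

$$\mathbb P(\mathcal E,\ R_\infty>xL)\le L^{O(1)}e^{-(\theta x-\sum\gamma_k)L}=o(\beta).$$

Lemma 1(b) completes the proof. ∎

### A.3 A change of measure

An *auxiliary environment* draws each reward from one of finitely many laws, which do not depend on $\beta$. The law may be chosen from the history and the arm being played. Let $\mathbb A$ be the resulting distribution of the history. Given an instance $\nu'$, the *charge* of a play of arm $k$ that uses the law $P$ is $\mathrm{KL}(P,\nu'_k)$.

**Lemma 2** *Fix $M,\varepsilon>0$. Let $A$ be an event determined by the first $n$ plays. Suppose that, on $A$, at most $ML$ plays have a nonzero charge and the total charge is at most $(1-\varepsilon)L$. Then*

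$$\mathbb A(A)\le\beta^{-1+\varepsilon/2}\,\mathbb P_{\nu'}(A)+o(1).$$

**Proof.** Let $G$ be the event that the log-likelihood ratio of $\mathbb A$ to $\mathbb P_{\nu'}$ is at most $(1-\varepsilon/2)L$ at all times up to $n$. For an event $B$ determined by finitely many of these plays,

$$\mathbb A(B\cap G)\le\beta^{-1+\varepsilon/2}\,\mathbb P_{\nu'}(B).$$

When $n=\infty$, the monotone class theorem extends this to all events.

Generate the rewards from one i.i.d. sequence for each pair (arm, law). For each pair of finite charge, the log-likelihood ratios are integrable and their mean is the charge. By the law of large numbers, their first $ML$ centered partial sums are uniformly $o(L)$ in probability. Plays of zero charge contribute nothing. Thus $\mathbb A(A\setminus G)\to0$. ∎

We will combine this with an immediate consequence of consistency. If arm $j$ is optimal in $\nu'$ and $M$ is fixed, then

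$$\mathbb P_{\nu'}(T_j(n)\le ML)\le\beta\quad\text{for small }\beta.\tag{14}$$

Indeed, on this event the regret is of order $n$, or infinite, and so exceeds $q_\beta(\nu')$.

### A.4 Proof of Theorem 2

The family is consistent because $\Gamma$ is finite. Fix an instance $Q$, with best mean $\mu^*$ and set of suboptimal arms $S$. Put $t_k=1/d_k(Q_k)$ and $T=(T_k(n))_{k\in S}$. We first show that $T/L\to t$ in probability under $Q$.

*Step 1: possible limit points.* By (2), we can make arm $k$ optimal by replacing $Q_k$ with a law $P$ such that $\mathrm{KL}(Q_k,P)\le(1+\varepsilon)/t_k$. Lemma 2 and (14) then give

$$\mathbb P_Q\big(T_k(n)\le(1-\varepsilon)t_kL\big)\to0.$$

Also, $T/L$ is tight because $C_\pi(Q)<\infty$. So, if $T/L$ does not converge to $t$, there is a vector $\tau\ge t$ with $\tau\ne t$ such that $\limsup\mathbb P_Q(T/L\in U)>0$ for every neighborhood $U$ of $\tau$.

Let $\nu$ be any instance with the same optimal arm as $Q$, carrying the same law. We claim that

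$$\sum_{k\in S}\tau_k\mathrm{KL}(Q_k,\nu_k)<1\quad\Longrightarrow\quad C_\pi(\nu)\ge\sum_{k\in S}\tau_k\Delta_k(\nu).\tag{15}$$

Indeed, for small $U$, Lemma 2 gives $\mathbb P_\nu(T/L\in U)>\beta$ along a sequence $\beta\to0$. Shrinking $U$ proves (15).

*Step 2: an instance on which $\pi$ exceeds $\Gamma$.* Let $N\subset S$ be the set of arms for which $Q_k$ is not a point mass. If $N$ is empty, then $\Gamma(Q)=\sum t_k\Delta_k(Q)$, and (15) with $\nu=Q$ is already a contradiction. Assume that $N\ne\emptyset$.

Let $f_k$ attain $d_k(Q_k)$. For $\gamma\ge0$, define

$$\psi_k(\gamma)=\log\mathbb E_{Q_k}f_k^\gamma,\qquad \frac{d\nu_k^\gamma}{dQ_k}=f_k^\gamma e^{-\psi_k(\gamma)}.$$

The law $\nu_k^\gamma$ belongs to the model. Since $f_k$ is decreasing, its mean is at most that of $Q_k$. Let $\Delta_k(\gamma)>0$ be its gap, and put

$$D_k(\gamma)=\mathrm{KL}(Q_k,\nu_k^\gamma)=\psi_k(\gamma)-\frac\gamma{t_k},\qquad\theta_k(\gamma)=\frac{\psi_k(\gamma)}{\Delta_k(\gamma)}.$$

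The function $\theta_k$ is continuous, vanishes at 0 and is positive elsewhere. For $k\in N$, the function $D_k$ is continuous, nonnegative and strictly convex, with $D_k(0)=0$. It is therefore an increasing bijection of $[0,\infty)$.

For a probability vector $p$ on $N$, define $\gamma_k(p)$ by $\tau_kD_k(\gamma_k(p))=p_k$. Let $F_k$ be the closed set of vectors $p$ for which $k$ maximizes $\theta_j(\gamma_j(p))$ over $j\in N$. Every $p$ lies in some $F_k$ with $p_k>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, closed subsets of a simplex with this property have a common point. At that point, all the numbers $\theta_k(\gamma_k)$, $k\in N$, equal some $\theta>0$.

For $k\in S\setminus N$, the function $D_k$ vanishes and $\theta_k$ is linear, so we can also choose $\gamma_k$ with $\theta_k(\gamma_k)=\theta$. All the $\gamma_k$ are positive, and

$$\theta\sum_k\tau_k\Delta_k(\gamma_k)=\sum_k\tau_k\psi_k(\gamma_k)=1+\sum_k\gamma_k\frac{\tau_k}{t_k}>1+\sum_k\gamma_k .$$

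Now decrease every $\gamma_k$ slightly, and replace $\theta$ by $\min_k\theta_k(\gamma_k)$. The strict inequality between the two outer terms persists, and $\sum\tau_kD_k(\gamma_k)<1$.

Let $\nu_k=\nu_k^{\gamma_k}$ for $k\in S$. Since $\mathbb E_{\nu_k}f_k^{-\gamma_k}=e^{-\psi_k(\gamma_k)}\le e^{-\theta\Delta_k(\nu)}$, we have a certificate for $\nu$. Lemma 1(b) and (15) give

$$\Gamma(\nu)\le\frac{1+\sum\gamma_k}\theta<\sum_k\tau_k\Delta_k(\nu)\le C_\pi(\nu).$$

This contradiction proves that $T/L\to t$ on every instance.

*Step 3: the quantile.* Fix an instance $\nu$ and laws $(Q_k)_{k\in S}$ allowed in (3). Complete these laws with the optimal arm of $\nu$. Under the resulting instance, $T_k(n)/L\to1/d_k(Q_k)$. Since $\sum c_k<1$, Lemma 2 gives $\liminf q_\beta(\nu)/L\ge\sum x_k$, as in (15). Taking the supremum ends the proof. ∎

### A.5 Proof of Theorem 3(i)

A single change of measure is not enough here. By overplaying one arm, the policy could make the auxiliary history too improbable under $\nu$. We therefore let the environment react.

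**Lemma 3** *Let $x_j>0$ and $c_j\ge0$ ($j\in S$) be any numbers with $\sum c_j\le1$. Suppose that there are laws $Q_j$ of the model, with means below $\mu^*$, such that*

$$d_j(Q_j)\le\frac{\Delta_j}{x_j},\qquad\mathrm{KL}(Q_j,\nu_j)\le\frac{c_j\Delta_j}{x_j}.\tag{16}$$

*Suppose also that, for each $k\in S$ and each nonempty $J\subset S\setminus\{k\}$, there is a law $Y_{k,J}$ such that*

$$\mathrm{KL}(Y_{k,J},Q_k)\le\frac{\Delta_k}{x_J},\qquad\mathrm{KL}(Y_{k,J},\nu_k)\le\frac{c_J\Delta_k}{x_J}.\tag{17}$$

*Then every consistent family satisfies $\liminf q_\beta(\nu)/L\ge\sum_jx_j$.*

**Proof.** Multiply all the $x_j$ by a common factor slightly below 1. By (2), we may then choose laws $P_j$ of the model, with means above $\mu^*$, such that $\mathrm{KL}(Q_j,P_j)\le\Delta_j/x_j$.

Fix a small $\varepsilon>0$. Each $j\in S$ has a counter $z_j$, initially 0, and is *active* while $z_j<(1-2\varepsilon)L$. Let $J$ be the current set of active arms. As long as $J\neq\emptyset$, the environment answers a play of arm $k$ as follows.

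- If $k$ is optimal in $\nu$, it draws from $\nu_k$.
- If $k\in J$, it draws from $Q_k$ and adds $\Delta_k/x_k$ to $z_k$.
- If $k\in S\setminus J$, it draws from $Y_{k,J}$ and adds $\Delta_k/x_J$ to every $z_j$ with $j\in J$.

Once $J$ is empty, all rewards are drawn from $\nu$.

The counters are functions of the sequence of actions. Their increments are bounded, so they never exceed $(1-\varepsilon)L$ when $\beta$ is small. Until $J$ becomes empty, each play of $k\in S$ increases $\sum_jx_jz_j$ by exactly $\Delta_k$. During this phase, the regret computed with the gaps of $\nu$ is therefore $\sum_jx_jz_j$. In particular, the phase contains $O(L)$ plays of arms of $S$.

Fix $j\in S$. Let $\nu^{(j)}$ be obtained from $\nu$ by giving arm $j$ the law $P_j$ and every other $k\in S$ the law $Q_k$. Arm $j$ is optimal in $\nu^{(j)}$. While $j$ is active, the charge of each play relative to $\nu^{(j)}$ is at most the increment of $z_j$. If $j$ stays active through the horizon, then $T_j(n)=O(L)$. By (14) and Lemma 2, this event has $\mathbb A$-probability tending to 0. This holds for each $j$, so

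$$\mathbb A\Big(R_n\ge(1-2\varepsilon)L\sum_jx_j\Big)\to1 .$$

Relative to $\nu$, the charge of each play is at most the increment of $\sum_jc_jz_j$, and this sum never exceeds $(1-\varepsilon)L$. By Lemma 2, the displayed event has $\mathbb P_\nu$-probability larger than $\beta$ for small $\beta$. Let $\varepsilon\to0$, and let the initial factor tend to 1. ∎

Now take a balanced tilt satisfying (6). Condition (16) holds with equality, so only (17) needs checking.

Let $Y_\alpha$ have density $e^{\varphi_k(\alpha)}(d\nu_k/dQ_k)^\alpha$ with respect to $Q_k$. The function $\log(d\nu_k/dQ_k)$ is integrable under both $\nu_k$ and $Q_k$, so $\varphi_k$ is continuously differentiable on $[0,1]$. Moreover,

$$\mathrm{KL}(Y_\alpha,Q_k)=\varphi_k(\alpha)-\alpha\varphi_k'(\alpha),\qquad\mathrm{KL}(Y_\alpha,\nu_k)=\varphi_k(\alpha)+(1-\alpha)\varphi_k'(\alpha).$$

These are the values at 0 and at 1 of the tangent to $\varphi_k$ at $\alpha$.

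Choose $\alpha\in[0,1]$ to maximize the left side of (6) minus its right side. By (6) and the first-order condition, the tangent at $\alpha$ lies below the right side of (6) on all of $[0,1]$. Evaluating at 0 and 1 gives (17) with $Y_{k,J}=Y_\alpha$. Lemma 3 and (5) finish the proof. ∎

### A.6 Proof of Theorem 5

*Upper bound.* Theorem 1 of [1], which is sharpened in [2], shows that the index of the optimal arm after $s$ plays is at least $\mu^*$ with probability at least $1-3e^{-l_s}$. So this holds for all $s$ with probability at least $1-3\beta/(4K)$.

Fix $\varepsilon>0$ and a large constant $M$, and let $H=(1+\varepsilon)L$. For small $\beta$, we have $l_s\le H$ for all $s\le ML$. Apply Bernstein's inequality to the variables $(X_{k,i}-\mu_k)^2$, whose variance is at most $\sigma_k^2$. Outside an event of probability $O(L)e^{-H}=o(\beta)$, we get

$$\sqrt{V_{k,s}}\le\sigma_k+\sqrt{H/s}\qquad(k\in S,\ 1\le s\le ML).$$

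Let $y_k$ be the least $y\ge0$ such that

$$\overline X_{k,s}-\mu_k\le\sigma_k\sqrt{2y/s}+\frac{2y}{3s}\quad\text{for all }1\le s\le ML.$$

The $y_k$ are independent, and Bernstein's inequality gives $\mathbb P(y_k>y)\le MLe^{-y}$. Each $y_k$ is thus stochastically smaller than $\log(ML)$ plus a standard exponential variable. It follows that $\mathbb P(\sum_ky_k>H)=o(\beta)$.

Outside these exceptional events, set $u_k=\sqrt{y_k/H}$, so that $\sum u_k^2\le1$. If arm $k$ is chosen when it has $s$ plays, with $1\le s\le ML$, then

$$\Delta_k\le\sigma_k(1+u_k)\sqrt{\frac{2H}s}+\frac{8H}s,$$

because $\sqrt2+16/3+2/3\le8$. Multiplying by $s$ and using $a\sqrt s\le\Delta_ks/2+a^2/(2\Delta_k)$, we obtain

$$\Delta_ks\le\Big(\frac{2\sigma_k^2}{\Delta_k}(1+u_k)^2+16\Big)H .$$

For $M$ large enough, this prevents the count of arm $k$ from ever reaching $ML$. Summing over $k$ and letting $\varepsilon\to0$ proves (8). The last inequality of (9) follows from $16\le8\varepsilon_0\cdot2\sigma_k^2/\Delta_k$.

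*Lower bound.* Fix $\varepsilon_1\in(\varepsilon_0,1)$. For $0\le a\le\varepsilon_1\sigma_k^2$, let $\nu_k^a$ have density $1+a(x-\mu_k)/\sigma_k^2$ with respect to $\nu_k$. This density is at least $1-\varepsilon_1$, and the mean of $\nu_k^a$ is $\mu_k+a$. Taylor's formula gives $p\log(p/p')-p+p'\le(p-p')^2/(2\min(p,p'))$. Hence

$$\mathrm{KL}(\nu_k^a,\nu_k^{a'})\le\frac{(a-a')^2}{2\sigma_k^2(1-\varepsilon_1)}.$$

Consider the Gaussian instance with the same gaps and the same variances on $S$. Since $K\le83$, it satisfies (6). Section A.5 then supplies laws $Q_k$ and $Y_{k,J}$ satisfying (16) and (17), with $\sum x_k=\Gamma_{\rm var}$. These laws are Gaussian, with variance $\sigma_k^2$ and means in $[\mu_k,\mu^*)$.

Replace each of them by the law $\nu_k^a$ with the same mean, and bound $d_k(Q_k)$ through (2) by letting $a'\downarrow\Delta_k$. Every divergence in (16) and (17) grows by a factor of at most $1/(1-\varepsilon_1)$. So Lemma 3 applies to $\nu$ with the numbers $(1-\varepsilon_1)x_k$. Let $\varepsilon_1\downarrow\varepsilon_0$. ∎

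## B Proof of Theorem 3(ii) (replaying a discarded arm)

Let arm 1 be optimal in $\nu$. We build a test tailored to $\nu$. If the test accepts, the policy plays arm 1 forever. Otherwise, it starts $(\beta/2)$-KL-UCB afresh. Throughout, $\Delta_j$, $\mu^*$ and $\Gamma$ refer to $\nu$.

Write $f_j=f_{\lambda_j(\gamma_j)}$ and $t_j=1/d_j(Q_j)$. Let

$$Z_j(i)=\sum_{i'\le i}\log f_j(X_{j,i'}),\qquad\tau_j(y)=\inf\{i:Z_j(i)\ge y\}.$$

We use the version $f_j^{\gamma_j}e^{-\theta\Delta_j}$ of $d\nu_j/dQ_j$, which is defined for every possible reward.

**Choice of the constants.** Let $(k,J,\alpha)$ violate (6). Then $0<\alpha<1$, since $\varphi_k(0)=\varphi_k(1)=0$. For a constant $G>0$, put

$$\kappa=\frac{1-\alpha}\alpha,\qquad g=G\wedge e^{\varphi_k(\alpha)}\Big(\frac{d\nu_k}{dQ_k}\Big)^\alpha,\qquad b=-\log\mathbb E_{\nu_k}g^{-\kappa}.$$

We have $\mathbb E_{Q_k}g\le1$ and $e^{-b}\le e^{-\varphi_k(\alpha)/\alpha}+G^{-\kappa}$. The failure of (6) therefore allows us to fix $G$ so that $b>(\kappa+c_J)\Delta_k/x_J$. Next choose $\rho>0$, and then $\delta>0$, such that

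$$\rho\Delta_k+\delta<x_J,\qquad\rho(b-2\kappa\delta)>\kappa+c_J+\theta\delta .\tag{18}$$

Fix $0<\eta<\min\{1,\delta t_k/(4\rho G)\}$. Three more positive constants $\xi,\varepsilon,\zeta$ will be chosen below, in that order. Set

$$H=(1+\varepsilon)L,\qquad s=\lfloor t_kH/2\rfloor,\qquad r=\lceil\eta\rho H\rceil .$$

Let $H_j=(1-\eta)H$ for $j\in J$, and $H_j=H$ for $j\in S\setminus J$.

**The test.** A play of $j\in S$ is said to cost $\Delta_j$. The test stops and rejects as soon as its next play would bring the total cost above $(\Gamma-\xi)H$. Subject to this cap, it proceeds as follows.

1. Play arm 1 a total of $\lceil M_0L\rceil$ times, and reject if the average is below $\mu^*-\zeta/2$. The constant $M_0$ is so large that a deviation of $\zeta/2$ in a given direction has probability at most $\beta^2$ under any law of the model.
2. Play each $j\in S$ until $Z_j\ge H_j$. Let $\mathcal T$ be the event that
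$$\Big|\sum_{j\in S}\Delta_j\tau_j(H_j)-(\Gamma-\eta x_J)H\Big|\le\eta\delta H,\qquad\tau_k(H)\ge s,\qquad\frac1s\sum_{i\le s}g(X_{k,i})\le1+\delta .$$
3. If $\mathcal T$ fails, continue each $j\in J$ until $Z_j\ge H$, and accept.
4. If $\mathcal T$ holds, draw $r$ new rewards $X'_1,\dots,X'_r$ from arm $k$. Let $\bar g$ be the average of $g$ over these rewards and $X_{k,1},\dots,X_{k,s}$. Accept if and only if
$$W\triangleq\bar g^{-r}\prod_{i\le r}g(X_i')\ge e^{\eta H},$$
with the convention $W=0$ when $\bar g=0$.

We may generate the $X_i'$ from a separate i.i.d. sequence. The times $\tau_j$, the event $\mathcal T$ and the variable $W$ are then defined from the reward sequences, whether or not the cap is reached.

**Under $\nu$, the test accepts with probability at least $1-\beta$.** Let $\mathbb Q$ give each $j\in S$ the law $Q_j$. Under $\mathbb Q$, the increments of $Z_j$ have mean $1/t_j$. They also have exponential moments near 0, because $\mathbb E_{Q_j}[1/f_j]\le1$ and all positive moments of $f_j$ are finite.

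Since $\sum_j\Delta_jt_jH_j=(\Gamma-\eta x_J)H$ and $g$ is bounded, Chernoff bounds give a constant $a>0$ such that

$$\mathbb Q(\mathcal T^c)\le e^{-aH}\quad\text{for large }H.$$

They also give $\mathbb E_{\mathbb Q}\tau_j(H)=O(H)$. Choose

$$0<\xi<\min\Big\{\frac a{2\theta},\ \eta(x_J-\rho\Delta_k-\delta)\Big\},$$

and then $\varepsilon>0$ such that $(1+\varepsilon)(\Gamma-\xi)<\Gamma$.

Let $0<y_j\le H$, and let $A$ be an event determined by the rewards up to the times $\tau_j(y_j)$. Suppose that $\sum_j\Delta_j\tau_j(y_j)\ge z$ on $A$. We claim that

$$\mathbb P_\nu(A)\le H^{O(1)}\exp\Big(\sum_j\gamma_jy_j-\theta z\Big)\sqrt{\mathbb Q(A)}.\tag{19}$$

These stopping times are finite under $\nu$, because Jensen's inequality gives $\mathbb E_{\nu_j}\log f_j\ge\theta\Delta_j/\gamma_j>0$. The likelihood ratio of $\nu$ to $\mathbb Q$ at these times is $\exp\sum_j(\gamma_jZ_j(\tau_j)-\theta\Delta_j\tau_j)$. The overshoot $Z_j(\tau_j)-y_j$ is at most the last increment, so Wald's identity yields

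$$\mathbb E_{\mathbb Q}\,e^{2\gamma_j(Z_j(\tau_j)-y_j)}\le\mathbb E_{\mathbb Q}[\tau_j]\;\mathbb E_{Q_j}f_j^{2\gamma_j}=O(H).$$

The Cauchy–Schwarz inequality and the independence of the arms now give (19).

On $\mathcal T$, the total cost is at most $(\Gamma-\eta x_J+\eta\delta)H+\Delta_kr$, which is below the cap for large $H$. Apart from the first step, the test can therefore reject in only two ways.

*First, $\mathcal T$ fails and $\sum_j\Delta_j\tau_j(H)>(\Gamma-\xi)H$.* By (19) and (5), for large $H$ this has probability at most

$$H^{O(1)}e^{-(1-\theta\xi+a/2)H}\le e^{-H}.$$

*Second, $\mathcal T$ holds and $W<e^{\eta H}$.* By (19) and (5),

$$\mathbb P_\nu(\mathcal T)\le H^{O(1)}e^{-(1-\eta c_J-\eta\theta\delta)H}.$$

On $\mathcal T$, for large $H$, we have $\bar g\le1+\delta+Gr/s\le1+2\delta$. Rejection then implies $\sum_i\log g(X_i')<\eta H+2\delta r$. This last event is independent of $\mathcal T$. By Markov's inequality applied to $\prod_i g(X_i')^{-\kappa}$, its probability is at most

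$$e^{\kappa\eta H-r(b-2\kappa\delta)}\le e^{-\eta H[\rho(b-2\kappa\delta)-\kappa]}.$$

By (18), the product of the two bounds is at most $e^{-H}$ for large $H$.

Altogether, the test rejects with probability at most $\beta^2+2e^{-H}\le\beta$ for small $\beta$. When it accepts, the regret over the whole infinite horizon is at most $(\Gamma-\xi)H$. Hence

$$C_\pi(\nu)\le(1+\varepsilon)(\Gamma-\xi)<\Gamma(\nu).$$

**The coefficient is finite on every instance.** Let $\nu'$ be any instance, with means $\mu'_j$. The test uses $O(L)$ plays. By Theorem 1, the fallback policy has regret $O(L)$ with probability at least $1-\beta/2$. It therefore suffices to show that the test accepts with probability at most $\beta/2$ when the optimal arm of $\nu'$ is some $j\ne1$.

If $\mu_1'<\mu^*-\zeta$, the first step is passed with probability at most $\beta^2$.

Otherwise $\mu_j'>\mu^*-\zeta$, so $\mathbb E_{\nu'_j}f_j\le e^{\lambda_j(\gamma_j)\zeta}$. The test plays arm $j$ at most $\Gamma H/\Delta_j$ times. Choose $\zeta$ so that $\lambda_j(\gamma_j)\zeta\Gamma(1+\varepsilon)/\Delta_j\le\varepsilon/2$ for all $j\in S$. By the maximal inequality for nonnegative supermartingales, $Z_j$ reaches a level $y$ within this number of plays with probability at most $e^{-y+\varepsilon L/2}$.

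Moreover, $\mathbb E_{\nu'}W\le1$, whatever the law of arm $k$. To see this, condition on the unordered collection of the $s+r$ rewards that enter $W$. By exchangeability, the conditional expectation of $\prod_ig(X_i')$ is the average of the products of $g$ over all subsets of size $r$. By Maclaurin's inequality, this average is at most $\bar g^r$.

Acceptance requires one of two events:

- $Z_j$ reaches $H$ within the allowed number of plays;
- $j\in J$, $Z_j$ reaches $(1-\eta)H$ within the allowed number of plays, and $W\ge e^{\eta H}$.

In the second event $j\ne k$, so $Z_j$ and $W$ are independent. The probability of acceptance is therefore at most

$$e^{-H+\varepsilon L/2}+e^{-(1-\eta)H+\varepsilon L/2}\,e^{-\eta H}=2\beta^{1+\varepsilon/2},$$

which is at most $\beta/2$ for small $\beta$. ∎
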